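\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\large\textbf{A short proof of the efficiency guarantee for robust integration of external control data in randomized trials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
External controls can make a randomized trial more precise, but they may differ systematically from its participants. Karlsson, Wang, De Bartolomeis, Krijthe, and Dahabreh proposed a combined estimator that is asymptotically normal and at least as efficient as each of its two components, whether or not the data sources are exchangeable. Their argument relies on joint asymptotic normality and sandwich consistency for a stacked M-estimator. Here, we give a self-contained proof that invokes neither result. For a fixed weight, the combined estimator is a single sample average. By randomization, the expectation of that average does not depend on the nuisance parameters, so its slope in those parameters tends to zero. This one fact removes the effect of model fitting from both the estimate and its standard error. The estimated weight is then the vertex of a parabola that converges at three points. The proof covers the original estimator, with its sandwich weight and without sample splitting, under the original assumptions. We also give a short proof of the accompanying optimality theorem.
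\end{abstract}

\section{Introduction}

A randomized trial supports causal conclusions by design, but a small trial supports only imprecise ones. Investigators therefore often wish to add \emph{external controls}, patients who were given the control treatment outside the trial \citep{pocock}. Pooling the two sources improves precision when they are exchangeable \citep{li} and risks bias when they are not. \citet{karlsson} protect consistency by letting the external data enter only through the outcome model of an augmented inverse probability weighting estimator \citep{robins}. They average this estimator with its trial-only counterpart, using a weight computed from a sandwich covariance matrix. Their main result, Theorem~2, states that the average behaves asymptotically as if the best weight were known, and so is at least as efficient as either component.

The difficulty is that the same observations are used three times: to fit the models, to choose the weight, and to estimate the effect. The original proof delegates this difficulty to two general theorems, the joint normality of M-estimators and the consistency of their sandwich matrix \citep{newey,stefanski}, applied to a stack of ten blocks of equations. Related results use other devices. \citet{debartolomeis} prove a version with several components, but they train the outcome model on an independent sample and assume that the covariance estimator is consistent. \citet{jung} use separate samples for fitting, tuning, and evaluation. The general averaging theory of \citet{lavancier} takes the accuracy of the covariance estimator as an input. \citet{bannick} obtain efficiency guarantees for calibrated estimators through empirical process theory or cross-fitting.

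Here, we prove the original theorem from the law of large numbers, the univariate central limit theorem, and elementary calculus. We build on two known observations. The first is that an affine combination of augmented estimators is again an augmented estimator, with variance quadratic in the weight \citep{debartolomeis,jung}. The second is that a first estimation step has no first-order effect if the second step is consistent whatever the first step converges to (\citealp[Section~6]{newey}; see also \citealp{lok}). Our contribution is to use them to reduce the theorem to one lemma about a scalar average, and to prove that lemma directly, including its statement about the sandwich. None of the results cited above is used in the proofs.

\section{Data structure, notation, and causal estimands}

\textbf{Data structure:} We observe $O_i=(X_i,S_i,A_i,Y_i)$, $i=1,\dots,n$, consisting of baseline covariates, a source label, a binary treatment, and an outcome. There are $n_1$ trial participants ($S=1$) and $n_0$ external individuals ($S=0$).

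\textbf{Sampling model:} Given the labels, the observations are independent and each follows the law of its source. The labels may be fixed or random, provided that $\wh q=n_1/n\pto q\in(0,1)$. The symbols $\E$ and $\Pr$ refer to the mixture of the two laws in which $\Pr[S=1]=q$.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\Pn f=n^{-1}\sum_i f(O_i)$, and $\|f\|_n=(\Pn|f|^2)^{1/2}$. The law of large numbers, applied within each source, gives $\Pn f\pto\E f$ for integrable $f$. The central limit theorem, applied within the trial, gives
\begin{equation}\label{eq:clt}
\sqrt n\,\Pn f=\sqrt{\wh q}\;n_1^{-1/2}\sum_{i:S_i=1}f(O_i)\dto N(0,\E f^2)
\end{equation}
for every real square-integrable $f$ that has mean zero and vanishes when $S=0$.

\textbf{Causal estimands:} Let $Y^a$ be the potential outcome under treatment $a\in\{0,1\}$. The targets are $\psi_a=\E[Y^a\mid S=1]$ and $\tau=\psi_1-\psi_0$.

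\section{Identification and estimation in the trial}

\textbf{Identifiability conditions:} The probability $e_a(X)=\Pr[A=a\mid X,S=1]$ is known. Throughout, we assume the following for $a=0,1$.

\emph{Condition 1:} $Y=Y^a$ whenever $A=a$.

\emph{Condition 2:} $Y^a\indep A\mid(X,S=1)$.

\emph{Condition 3:} $e_a(X)>0$ almost surely in the trial.

\textbf{Randomization-aware estimators:} For a function $h$ of the covariates, put
\[
T_a(h)=\frac{\mathbf 1(A=a)}{e_a(X)}\{Y-h(X)\}+h(X),
\qquad
\wh\psi_a(h)=\frac{\Pn[S\,T_a(h)]}{\wh q}.
\]
The next lemma records two standard moment identities (proved in Supplementary Material~\ref{app:moments}). The second is the basis for choosing $h$ by weighted least squares \citep{rubin,cao}.

\begin{lemma}\label{lem:moments}
If $S\,T_a(h)$ is integrable, then $\E[T_a(h)\mid S=1]=\psi_a$. For every $h$, with both sides possibly infinite,
\begin{equation}\label{eq:var}
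\E[\{T_a(h)-\psi_a\}^2\mid S=1]
=\Var[Y^a\mid S=1]+\E\left[\frac{1-e_a(X)}{e_a(X)}\{Y^a-h(X)\}^2\,\middle|\,S=1\right].
\end{equation}
\end{lemma}

\section{Estimation using external controls}

\subsection{Working models}

\citet{karlsson} fit four parametric models, any of which may be misspecified. We collect their parameters in one vector $t$, with estimate $\wh\nu$ and population value $\nu$. Two of the models, $g_{1,t}$ and $g_{0,t}$, are outcome regressions in the arms of the trial. The third, $\eta_t$, is a model for $\eta_0(X)=\Pr[S=1\mid X,A=0]$. The fourth, $h_t$, ranges over a class $\mathcal H$ and is fitted to the controls from both sources. Its population value $h^*=h_\nu$ minimizes
\[
R(h)=\E\left[(1-A)\,\eta_\nu(X)\frac{e_1(X)}{e_0^2(X)}\{Y-h(X)\}^2\right]
\]
over $\mathcal H$. We write $\wh g_a=g_{a,\wh\nu}$, $g_a^\dagger=g_{a,\nu}$, and $\wh h^*=h_{\wh\nu}$. The trial-only estimator and the optimized randomization-aware estimator are
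\[
\wh\tau(\wh g)=\wh\psi_1(\wh g_1)-\wh\psi_0(\wh g_0),
\qquad
\wh\tau(\wh h^*)=\wh\psi_1(\wh g_1)-\wh\psi_0(\wh h^*).
\]

\subsection{Estimating equations and the sandwich matrix}\label{sec:stack}

Let $m(t)=m(O;t)$ be the estimating function for $t$, and let a dot denote differentiation in the parameter. The full stack $M$ of \citet{karlsson} consists of
\[
S-\wt q,\qquad m(t),\qquad S\{T(t)-\wt\psi_T\}/\wt q,
\]
with one row of the last type for each of the three \emph{scores}
\begin{equation}\label{eq:scores}
T(t)=T_1(g_{1,t}),\quad T_0(g_{0,t}),\quad T_0(h_t).
\end{equation}
Two further rows of the form $\wt\psi_T-\wt\psi_{T'}-\wt\tau$ define the two treatment effect estimators. The sandwich matrix is $\wh V=(\Pn\dot M)^{-1}\Pn[MM^\top](\Pn\dot M)^{-\top}$, evaluated at the estimates.

Call a function $f(t)=f(O;t)$ \emph{well behaved} if it is almost surely continuously differentiable on a closed ball $B$ centered at $\nu$, and if $|f(\nu)|^2$ and $L_f=\sup_{t\in B}|\dot f(t)|$ are integrable. We need the following regularity conditions.

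\emph{Condition R1:} $\wh\nu\pto\nu$, and $\Pn m(\wh\nu)=0$ with probability tending to one.

\emph{Condition R2:} $m(t)$ and the three functions $S\,T(t)$ are well behaved.

\emph{Condition R3:} $\E\dot m(\nu)$ is invertible, and $\Pn m(\nu)=O_p(n^{-1/2})$.

\noindent Supplementary Material~\ref{app:regularity} derives them from the assumptions of \citet{karlsson}.

\section{A one-dimensional analysis of the estimators}

We proceed in three stages. First, we treat a single fixed linear combination of the three estimated means. Next, we specialize to the optimized estimator. Last, we let the weight depend on the data.

\subsection{Fixed linear combinations}

Let $U(t)$ be a fixed linear combination of the scores \eqref{eq:scores}, and let $\mu$ be the same combination of $\psi_1,\psi_0,\psi_0$. The corresponding combination of the estimated means is $\wh\mu=\Pn[S\,U(\wh\nu)]/\wh q$. Let $\wh\sigma^2$ be the variance that $\wh V$ assigns to this combination, and put $\sigma^2=\Var[U(\nu)\mid S=1]/q$.

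\begin{lemma}\label{lem:main}
Under conditions R1--R3,
\[
\sqrt n(\wh\mu-\mu)=q^{-1}\sqrt n\,\Pn[S\{U(\nu)-\mu\}]+o_p(1)\dto N(0,\sigma^2),
\qquad\text{and}\qquad
\wh\sigma^2\pto\sigma^2.
\]
\end{lemma}

The two conclusions have a common cause. In both $\wh\mu$ and $\wh\sigma$, the uncertainty in $\wh\nu$ is multiplied by the slope of $t\mapsto\Pn[S\,U(t)]$. That slope tends to zero because, by Lemma~\ref{lem:moments}, the function $t\mapsto\E[S\,U(t)]$ is constant. The proof is in Supplementary Material~\ref{app:main}.

\subsection{The optimized randomization-aware estimator}

Exchangeability is needed only to show that $h^*$ is the best member of $\mathcal H$.

\emph{Condition 4:} $Y^0\indep S\mid X$.

\emph{Condition 5:} $A=0$ whenever $S=0$ or, more generally, $Y^0\indep A\mid(X,S=0)$.

\noindent For fixed $h$, let $v(h)=\E[\{T_0(h)-\psi_0\}^2\mid S=1]/q$. When finite, this is the asymptotic variance of $\wh\psi_0(h)$, by \eqref{eq:clt}. In the next theorem, the models for $g_0$ and $g_1$ may be dropped from the stack and from R1--R3 (see Supplementary Material~\ref{app:optimized} for the proof).

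\begin{theorem}[\citealp{karlsson}, Theorem 1]\label{thm:optimized}
Under conditions 1--3 and R1--R3, $\sqrt n\{\wh\psi_0(\wh h^*)-\psi_0\}\dto N(0,v(h^*))$. If conditions 4 and 5 also hold and $\eta_\nu=\eta_0$, then $v(h^*)\le v(h)$ for all $h\in\mathcal H$.
\end{theorem}

The original statement also calls $\wh\psi_0(\wh h^*)$ unbiased. This is true in the sense that the limit law is centered. Supplementary Material~\ref{app:bias} shows that exact unbiasedness can fail. The main theorem, to which we now turn, makes no such claim.

\subsection{Combined estimator}

For $\lambda\in\mathbb R$, let $\wh\tau(\lambda)=\lambda\wh\tau(\wh h^*)+(1-\lambda)\wh\tau(\wh g)$. Since $T_0$ is affine, $\wh\tau(\lambda)$ is the estimator $\wh\mu$ of Lemma~\ref{lem:main} for $\mu=\tau$ and
\[
U_\lambda(t)=T_1(g_{1,t})-T_0\big(\lambda h_t+(1-\lambda)g_{0,t}\big).
\]
Its asymptotic variance is
\[
\sigma_\lambda^2=\Var[U_\lambda(\nu)\mid S=1]/q
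=\lambda^2\sigma_{h^*}^2+(1-\lambda)^2\sigma_g^2+2\lambda(1-\lambda)\sigma_{g,h^*}.
\]
By the expansion in Lemma~\ref{lem:main}, the coefficients $\sigma_g^2$, $\sigma_{h^*}^2$, and $\sigma_{g,h^*}$ are the asymptotic variances and covariance of the two components. The sandwich variance $\wh\sigma_\lambda^2$ is the same polynomial with the corresponding entries of $\wh V$. The oracle and estimated weights are the vertices of these two parabolas:
\[
\lambda^*=\frac{\sigma_g^2-\sigma_{g,h^*}}{\sigma_g^2+\sigma_{h^*}^2-2\sigma_{g,h^*}},
\qquad
\wh\lambda^*=\frac{\wh\sigma_g^2-\wh\sigma_{g,h^*}}{\wh\sigma_g^2+\wh\sigma_{h^*}^2-2\wh\sigma_{g,h^*}}.
\]
We set $\wh\lambda^*=0$ if its denominator vanishes. So that $\lambda^*$ is defined, \citet{karlsson} assume that the two control models have different limits:
\begin{equation}\label{eq:distinct}
\Pr[h^*(X)\ne g_0^\dagger(X)\mid S=1]>0.
\end{equation}
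We can now state the main theorem (see Supplementary Material~\ref{app:combined} for the proof).

\begin{theorem}[\citealp{karlsson}, Theorem 2]\label{thm:combined}
Under conditions 1--3, R1--R3, and \eqref{eq:distinct},
\[
\sqrt n\{\wh\tau(\wh\lambda^*)-\wh\tau(\lambda^*)\}\pto0,
\qquad
\sqrt n\{\wh\tau(\wh\lambda^*)-\tau\}\dto N(0,\sigma_{\lambda^*}^2),
\]
and $\sigma_{\lambda^*}^2\le\min\{\sigma_g^2,\sigma_{h^*}^2\}$. Moreover, $\wh\sigma^2_{\wh\lambda^*}\pto\sigma^2_{\lambda^*}$.
\end{theorem}

In particular, the combined estimator is consistent. Conditions 4 and 5 are not assumed, and no working model has to be correct.

\section{Discussion}

We derived the efficiency guarantee for the combined estimator from one scalar lemma. From the classical theory of M-estimation we retain only the mean value step, which bounds the size of $\wh\nu-\nu$. The proof requires no limit law for the nuisance estimates, no joint law for the two components, and no entropy bound or sample splitting.

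The direct argument also settles two technical points. First, the usual theorem on sandwich consistency requires a square-integrable local envelope for the estimating function \citep[Section~4]{newey}. That requirement is not among the conditions listed by \citet{karlsson}, and Step~2 in the proof of Lemma~\ref{lem:main} shows that it is unnecessary. Second, if $n_0$ and $n_1$ are fixed by design, then $\wh V$ as a whole is not consistent: it assigns the variance $\wh q(1-\wh q)$ to the constant $\wh q$. Lemma~\ref{lem:main} shows that the entries used in the weight are consistent all the same.

Like the original result, ours concerns smooth parametric working models and large samples. It does not address the case in which \eqref{eq:distinct} fails, where the oracle weight is undefined.

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\textbf{\large Supplementary Materials}\end{center}

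\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

\begin{proof}
Work conditionally on $S=1$, and let $W_a=\mathbf 1(A=a)/e_a(X)-1$. By condition 1,
\begin{equation}\label{eq:identity}
T_a(h)=Y^a+W_a\{Y^a-h(X)\}.
\end{equation}
By conditions 2 and 3, given $(X,Y^a)$ the variable $W_a$ has mean zero and variance $\{1-e_a(X)\}/e_a(X)$. Both claims follow by conditioning on $(X,Y^a)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

\begin{proof}
The function $F(t)=S\{U(t)-\mu\}$ is well behaved, and $\wh q(\wh\mu-\mu)=\Pn F(\wh\nu)$. By R2, each $S\,T(t)$ is integrable for $t$ near $\nu$, so Lemma~\ref{lem:moments} gives $\E F(t)=0$ there. Differentiating under the expectation, with dominating function $L_F$, we obtain
\[
\E\dot F(\nu)=0.
\]

\emph{Step 1: the estimate.} Let $f$ be $m$ or $F$. We claim that
\begin{equation}\label{eq:slope}
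\Pn\dot f(t)=\E\dot f(\nu)+o_p(1)
\quad\text{uniformly for $t$ on the segment from $\nu$ to $\wh\nu$.}
\end{equation}
For small $\delta>0$, let $\omega_\delta=\sup_{|t-\nu|\le\delta}|\dot f(t)-\dot f(\nu)|\le2L_f$. By R1, with probability tending to one the error in \eqref{eq:slope} is at most $\Pn\omega_\delta+|\Pn\dot f(\nu)-\E\dot f(\nu)|$. This bound converges in probability to $\E\omega_\delta$, which tends to zero with $\delta$ by dominated convergence. The claim follows.

Integrating \eqref{eq:slope} along the segment gives
\[
\Pn f(\wh\nu)-\Pn f(\nu)=\{\E\dot f(\nu)+o_p(1)\}(\wh\nu-\nu).
\]
For $f=m$, conditions R1 and R3 yield $\wh\nu-\nu=O_p(n^{-1/2})$. For $f=F$, the right side is then $o_p(n^{-1/2})$. Hence $\wh q\sqrt n(\wh\mu-\mu)=\sqrt n\,\Pn F(\nu)+o_p(1)$. Since $\E F(\nu)^2=q^2\sigma^2$, the first conclusion follows from \eqref{eq:clt}.

\emph{Step 2: the standard error.} Again let $f$ be $m$ or $F$. Splitting the sum at a level $c$ gives
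\[
n^{-1}\|L_f\|_n^2\le c^2/n+\big(\Pn[L_f\mathbf 1(L_f>c)]\big)^2.
\]
Letting $n\to\infty$ and then $c\to\infty$ shows that $\|L_f\|_n=o_p(\sqrt n)$. Therefore, with probability tending to one,
\begin{equation}\label{eq:close}
\|f(\wh\nu)-f(\nu)\|_n\le\|L_f\|_n\,|\wh\nu-\nu|=o_p(1).
\end{equation}
In particular, $\|F(\wh\nu)\|_n\pto q\sigma$ and $\|m(\wh\nu)\|_n=O_p(1)$.

By definition, $\wh V=\Pn[II^\top]$, where $I=I(O)$ solves $(\Pn\dot M)I=-M(O)$ at the estimates. This system is block triangular. Its diagonal blocks are all $-1$ except for $\Pn\dot m(\wh\nu)$, which has an $O_p(1)$ inverse by \eqref{eq:slope} and R3. The rows for $m$ and for a score $T$ read
\[
I_\nu=-\{\Pn\dot m(\wh\nu)\}^{-1}m(\wh\nu),
\qquad
\wh q\,I_T=S\{T(\wh\nu)-\wh\psi_T\}+\Pn[S\dot T(\wh\nu)]\,I_\nu .
\]
The coordinate $I_q$ does not appear, because its coefficient is a multiple of $\Pn[S\{T(\wh\nu)-\wh\psi_T\}]=0$. The last two rows read $I_\tau=I_T-I_{T'}$, so $\wh V$ treats each treatment effect exactly as the corresponding difference of means. Taking the linear combination that defines $U$, we find
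\[
\wh q\,\wh\sigma=\big\|F(\wh\nu)-S(\wh\mu-\mu)+\{\Pn\dot F(\wh\nu)\}I_\nu\big\|_n .
\]
Here $\wh\mu-\mu=o_p(1)$ by Step 1, $\Pn\dot F(\wh\nu)=o_p(1)$ by \eqref{eq:slope}, and $\|I_\nu\|_n=O_p(1)$. The triangle inequality gives $\wh q\,\wh\sigma=\|F(\wh\nu)\|_n+o_p(1)\pto q\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimized}}\label{app:optimized}

\begin{proof}
The limit law is Lemma~\ref{lem:main} with $U(t)=T_0(h_t)$; for this $U$, its proof is unchanged if the rows involving $g_0$ and $g_1$ are deleted.

Under conditions 1--5, the law of $Y$ given $(X,S,A=0)$ is the law of $Y^0$ given $X$, whatever the value of $S$. Hence $\eta_0(X)=\E[S\mid X,Y,A=0]$. If $\eta_\nu=\eta_0$, we may therefore replace $\eta_\nu(X)$ by $S$ in $R(h)$. Conditions 1 and 2 then give
\[
R(h)=q\,\E\left[\frac{e_1(X)}{e_0(X)}\{Y^0-h(X)\}^2\,\middle|\,S=1\right].
\]
By \eqref{eq:var}, $v(h)=\Var[Y^0\mid S=1]/q+R(h)/q^2$. Thus the minimizer $h^*$ of $R$ also minimizes $v$.
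\end{proof}

\subsection{Proof of Theorem~\ref{thm:combined}}\label{app:combined}

\begin{proof}
By \eqref{eq:identity}, $U_1(\nu)-U_0(\nu)=W_0\{h^*(X)-g_0^\dagger(X)\}$. The leading coefficient of $\lambda\mapsto\sigma_\lambda^2$ is therefore
\[
\frac1q\,\E\left[\frac{e_1(X)}{e_0(X)}\{h^*(X)-g_0^\dagger(X)\}^2\,\middle|\,S=1\right],
\]
which is positive by \eqref{eq:distinct}. So the vertex $\lambda^*$ is the minimizer, and comparison with $\lambda=0$ and $\lambda=1$ gives $\sigma_{\lambda^*}^2\le\min\{\sigma_g^2,\sigma_{h^*}^2\}$.

By Lemma~\ref{lem:main}, $\wh\sigma_\lambda^2\pto\sigma_\lambda^2$ at $\lambda=-1,0,1$. The coefficients of a quadratic are linear functions of these three values, so they converge too. Hence $\wh\lambda^*\pto\lambda^*$ and $\wh\sigma^2_{\wh\lambda^*}\pto\sigma^2_{\lambda^*}$. The same lemma at $\lambda=0$ and $\lambda=1$ now gives
\[
\sqrt n\{\wh\tau(\wh\lambda^*)-\wh\tau(\lambda^*)\}
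=(\wh\lambda^*-\lambda^*)\,\sqrt n\{\wh\tau(1)-\wh\tau(0)\}
=o_p(1)\,O_p(1).
\]
At $\lambda=\lambda^*$ it gives $\sqrt n\{\wh\tau(\lambda^*)-\tau\}\dto N(0,\sigma_{\lambda^*}^2)$. Adding the last two relations completes the proof.
\end{proof}

\section{Discussion of the regularity conditions}\label{app:regularity}

\citet{karlsson} impose seven regularity conditions on the stack $M$, listed in their supplement. We refer to them by their position in that list.

\emph{Condition R1.} Their estimator is defined as a root of the estimating equations, and their third condition gives $\sup_t|\Pn m(t)-\E m(t)|\pto0$. In speaking of the limits of the fitted models, they take the target to be identified. In the framework of \citet{newey}, which they follow, this means that $\nu$ is the only zero of the continuous function $\bar m(t)=\E m(t)$ on a compact parameter set. Then $|\bar m|$ is bounded away from zero outside each neighborhood of $\nu$. Since $|\bar m(\wh\nu)|\le\sup_t|\Pn m(t)-\bar m(t)|\pto0$, we get $\wh\nu\pto\nu$.

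\emph{Condition R2.} Their second and sixth conditions make $M$ continuously differentiable on a ball around the target. The fourth makes $M$ square-integrable at the target, and the fifth gives an integrable envelope for $\dot M$. Fixing $\wt q$ and each $\wt\psi_T$ at their population values yields R2.

\emph{Condition R3.} Their sixth condition makes $\E\dot M$ invertible at the target. This matrix is block triangular, so its diagonal block $\E\dot m(\nu)$ is invertible. Their seventh condition is a central limit statement for the estimating equations at the target, which implies $\Pn m(\nu)=O_p(n^{-1/2})$. When the $O_i$ are independent and identically distributed, this bound also follows from the fourth condition and Chebyshev's inequality. We do not use their assumption that $\E[MM^\top]$ is nonsingular.

\section{Finite-sample bias of the optimized estimator}\label{app:bias}

Take no covariates, $e_0=e_1=1/2$, and intercept-only models. Let all external individuals be controls, and let $Y^0$ be $N(0,1)$ in the trial and $N(1,1)$ outside it, so that $\psi_0=0$. The regression weights are constant, so $\wh h^*$ is the mean outcome among all controls; we keep this definition if the trial has no controls.

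Fix $n_0,n_1\ge1$, and let $K\sim\mathrm{Binomial}(n_1,1/2)$ be the number of controls in the trial. Then
\[
\wh\psi_0(\wh h^*)=\frac{2}{n_1}\sum_{i:S_i=1}(1-A_i)Y_i+\Big(1-\frac{2K}{n_1}\Big)\wh h^*,
\]
and its conditional expectation given $K$ is
\[
\Big(1-\frac{2K}{n_1}\Big)\frac{n_0}{n_0+K}.
\]
Both factors are strictly decreasing in $K$, so their covariance is positive. The first factor has mean zero, so the expectation of $\wh\psi_0(\wh h^*)$ equals that covariance and exceeds $\psi_0$.

\end{document}
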